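# Mixed Equilibria of the Two-Period Coincident Peak Shaving Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coincident peak charge bills each customer for its demand at the time of the system peak, and the customers themselves determine that time. Chen, Sethuraman and Xu modeled this as a two-period game with known baselines and unrestricted demand shifts. They stated that the two-agent game always has a unique pure equilibrium. We show that a pure equilibrium does not exist anywhere in their non-concave regime, nor in part of their concave regime, and we replace their theorem with a complete solution. For differentiable, strictly convex, superlinear shifting penalties, the two-agent game has exactly one equilibrium among all mixed strategies, and we give it explicitly. With more agents an equilibrium still exists, but it need not be unique. For quadratic penalties, the expected peak in every equilibrium exceeds the centralized peak by at most an absolute constant times a scale set by a single agent. This bound does not depend on the number of agents, and it is tight up to the constant.

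## I. Introduction

Grid capacity is sized for the moment of highest demand. Several system operators therefore recover its cost through a coincident peak (CP) charge, of which the Texas 4CP program is a prominent example. A customer can lower this charge by consuming less in the peak period. A large customer can also try to move the peak to a period in which its own consumption is low. The second option makes payoffs discontinuous.

Chen et al. [2025] proposed a two-period game that captures both options. Their Theorem 1 lists a unique pure Nash equilibrium (NE) for two agents with quadratic penalties in each of three regimes. From it they conclude that strategic agents shave the peak as well as a central operator does. However, when system demand is flat, any agent can select the CP period by an arbitrarily small move. Two of the three cases do not withstand deviations that move the peak. This leaves a question: *what are the equilibria of the CP shaving game, and how much peak shaving do they guarantee?*

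### A. Summary of main contributions and implications

We keep the model of Chen et al. but allow any differentiable, strictly convex, superlinear penalty. Proposition 1 shows that a mixed NE exists for any number of agents and that at most one NE is pure. For quadratic penalties it gives the exact condition for a pure NE.

Theorem 1 solves the two-agent game for all parameters. It establishes uniqueness among all mixed strategies and gives the equilibrium distributions.

Theorem 2 treats $n$ agents with quadratic penalties. Independent randomization would ordinarily cause fluctuations of order $\sqrt n$ in system demand. We prove that in every non-pure NE the root mean square imbalance between the periods is bounded independently of $n$. Proposition 2 shows that this bound is tight up to a constant and that uniqueness can fail for every $n\ge3$.

Within the quadratic model, these results have two practical implications.

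- A CP charge can create a peak in a system whose baseline is flat.
- The expected excess over the centralized peak does not accumulate as more customers of bounded size and flexibility join.

### B. Related work

**CP demand charge.** The model, the critical and balance points, and the notion of a capable agent are due to Chen et al. [2025]. So are the two pure profiles in Proposition 1. Baldick [2018] studies the incentive properties of CP pricing. Shah and Marden [2025] determine the peak at approximate pure equilibria of a multi-period game without shifting penalties. Zhang et al. [2026] study learning dynamics under proportional cost allocation, also without penalties. They observe that counter-shifting may destroy pure equilibria and that finite versions of their game have mixed ones. We know of no earlier description of the mixed equilibria of the present game, and no bound on their peak.

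**Related game formulations.** After a change of variables, the two-agent game resembles capacity-constrained price competition [Osborne and Pitchik, 1986] and all-pay contests [Baye et al., 1996; Siegel, 2014; Chowdhury, 2017]. Our proof of Theorem 1 adapts the arguments about atoms and gaps used in that literature. With more agents, payoffs depend on a sum of actions instead of a ranking, and a different method is needed.

**Probabilistic tools.** The principle that few independent agents can be pivotal appears in Al-Najjar and Smorodinsky [2000]. We use an entropy form of it, similar to the argument of Impagliazzo et al. [2014], together with the anti-concentration inequality of Esseen [1968]. Existence rests on Reny [1999].

## II. Model and Preliminaries

There are $n\ge2$ agents. Agent $i$ has baseline demands $X_{i,1},X_{i,2}$ and moves an amount $x_i\in\mathbb R$ from period 2 to period 1. It pays the price $\pi>0$ on its demand in the CP period, plus a penalty $c_i(x_i)$. We call $c_i$ *admissible* if it is differentiable and strictly convex, with $c_i(x)/|x|\to\infty$ as $|x|\to\infty$. All penalties below are admissible. The *quadratic* case is $c_i(x)=\alpha_ix^2$, for which we put $r_i=\pi/(2\alpha_i)$ and $R=\sum_i r_i$.

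Define
$$b_i=\frac{X_{i,2}-X_{i,1}}2,\qquad b=\sum_ib_i,\qquad S=\sum_i\frac{X_{i,1}+X_{i,2}}2 .$$
We take as the action the remaining imbalance $d_i=b_i-x_i$, and write $D=\sum_id_i$ and $D_{-i}=D-d_i$. The system demands are $S-D$ and $S+D$, so the peak is $P=S+|D|$. After subtracting a constant and dividing by $\pi$, agent $i$ minimizes
$$J_i=k_i(d_i)+d_i\operatorname{sgn}D,\qquad k_i(d)=c_i(b_i-d)/\pi. \tag{1}$$
In the quadratic case, $k_i(d)=(d-b_i)^2/(2r_i)$. We allow any fixed tie rule $\operatorname{sgn}0=\theta\in[-1,1]$. Chen et al. assign ties to period 1, which is $\theta=-1$.

**Definition 1.** *Equilibrium.* An NE is a family of independent random actions $d_i$ such that the law of each $d_i$ minimizes $\mathbb EJ_i$ given the other laws. It is *pure* if every $d_i$ is almost surely constant.

**Definition 2.** *Critical points and capable agents.* For $s\in\{+1,-1\}$, let $e_i^s$ minimize $k_i(d)+sd$, so that $e_i^+<e_i^-$. Agent $i$ is *capable* if $e_i^+\le0\le e_i^-$. In the quadratic case, $e_i^s=b_i-sr_i$, and capability means $|b_i|\le r_i$.

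## III. Equilibrium Analysis

### A. Game properties

**Proposition 1.** *Existence and pure equilibria.* For admissible penalties and any $n\ge2$, an NE exists, and at most one NE is pure. The profile $d=0$ is an NE if and only if all agents are capable. Any other pure NE is $(e_i^s)_i$ for a sign $s$ with $s\sum_ie_i^s>0$.

For quadratic penalties, label the periods so that $b\ge0$. A pure NE exists exactly in the following two cases.

1. All agents are capable. Then $x_i=b_i$.
2. We have $b>R$, and $b-R\ge2\sqrt{r_ib_i}-2r_i$ for every $i$ with $b_i>r_i$. Then $x_i=r_i$.

*Sketch of the proof.* Moving $d_i$ slightly toward zero breaks any tie in favor of agent $i$. This gives payoff security, and it excludes ties unless every agent is balanced. Appendix A has the details.

Case 1 confirms the quasiconcave case of Chen et al. Their concave case assumes only $b>R$, and needs the additional inequality in case 2. Their non-concave case has $0<b\le R$ and a non-capable agent, so it has no pure NE under any of our tie rules.

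### B. Nash equilibrium for two agents

Let $n=2$. For an orientation $s\in\{+1,-1\}$, put $s_1=s$, $s_2=-s$ and $z_i=s_id_i$. The agent with the lower $z_i$ pays $L_i(z_i)$, and the agent with the higher one pays $H_i(z_i)$, where
$$L_i(z)=k_i(s_iz)-z,\qquad H_i(z)=k_i(s_iz)+z.$$
Let $\ell_i$ minimize $L_i$ and let $h_i<\ell_i$ minimize $H_i$.

**Definition 3.** *Contested game.* If $h_i\le0$, put $m_i=0$. Otherwise let $m_i$ be the unique point of $(0,h_i)$ with $L_i(m_i)=H_i(h_i)$. Put $m=\max\{m_1,m_2\}$. The game is *contested* if $0<m<\min\{\ell_1,\ell_2\}$ in some orientation.

In both cases $L_i(m_i)=\min_{z\ge0}H_i(z)$, so $m_i$ measures how far agent $i$ is willing to undercut. Reversing the orientation replaces $\ell_i$ by $-h_i$. Hence at most one orientation qualifies.

**Theorem 1.** *The unique two-agent equilibrium.* The two-agent game with admissible penalties has exactly one NE.

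1. If the game is not contested, the NE is pure. It is $d=0$ if both agents are capable. Otherwise it is $(e_1^s,e_2^s)$ for the unique $s$ with $s(e_1^s+e_2^s)>0$.
2. If the game is contested, use the qualifying orientation. Put $g_i(z)=(L_i(m)-L_i(z))/(2z)$ and let $w_i$ be its unique maximizer on $(0,\infty)$. For $j\ne i$,
$$\Pr(z_i\le z)=\begin{cases}0,&z<m,\\ g_j(\min\{z,w_j\}),&m\le z<w_i,\\ 1,&z\ge w_i.\end{cases}\tag{2}$$

For quadratic penalties, write $a_i=s_ib_i$. Then $h_i=a_i-r_i$, $\ell_i=a_i+r_i$, and $m_i=(\sqrt{a_i}-\sqrt{r_i})^2$ when $a_i>r_i$. In the contested case,
$$g_i(z)=\frac{(z-m)(2\ell_i-m-z)}{4r_iz},\qquad w_i=\sqrt{m(2\ell_i-m)}.$$

*Sketch of the proof.* In a non-pure NE, agent $i$ can have an atom only at $w_i$, and the continuous parts share one interval. Indifference determines both laws on that interval. The incentives at the top of the supports force its left endpoint to be $m$. Appendix B has the details.

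In a contested game the two agents prefer different CP periods, and $D\ne0$ almost surely. System demand is therefore almost surely not flat throughout the non-concave regime of Chen et al.

## IV. Impact of Strategic Behavior in Multi-agent Games

### A. Centralized CP shaving

Penalties are quadratic in this section. A central operator minimizes $\sum_iJ_i=|D|+\sum_ix_i^2/(2r_i)$. The least penalty for a total shift $x$ is $x^2/(2R)$, so the centralized peak is
$$P_{\rm cen}=S+\max\{|b|-R,0\}.$$
Both pure equilibria in Proposition 1 have this peak.

### B. Peak shaving analysis

**Theorem 2.** *A peak bound independent of the number of agents.* There is an absolute constant $C$ with the following property. Consider any game with $n\ge2$ agents and quadratic penalties, and put
$$K=\max_i\,r_i(|b_i|+r_i).$$
Every non-pure NE satisfies $\mathbb ED^2\le CK$. Consequently, every NE satisfies
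$$\mathbb EP\le P_{\rm cen}+\sqrt{CK}. \tag{3}$$

*Sketch of the proof.* The agents form two groups according to the CP period they prefer. Conditioning on a near tie lowers the mean of $|d_i|$ by an amount $T_i$, which controls the variance of $d_i$. An entropy estimate bounds the sum of the $T_i$ in one group without any factor of $n$. The two group sums differ by exactly $\mathbb ED$. Finally, a large $|\mathbb ED|$ would make near ties too rare to sustain randomization. Appendix C has the details.

In particular, if the $r_i$ and $|b_i|$ are bounded and $S$ grows linearly in $n$, then $\mathbb EP/P_{\rm cen}\le1+O(1/n)$ uniformly over equilibria.

**Proposition 2.** *Tightness and multiplicity.* The following hold with quadratic penalties.

1. For every $n\ge2$ and $K>0$, some game with this value of $K$ and a flat system baseline has an NE with $\mathbb EP\ge P_{\rm cen}+\sqrt K/13$.
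2. For every $n\ge3$, some game with $K\le11$ has both a pure NE and a non-pure NE, and the latter satisfies $P\le P_{\rm cen}-3(n-1)$ almost surely.

*Sketch of the proof.* Both constructions add agents with pure strategies to a randomizing pair. Appendix D has the details.

Thus (3) is tight up to the constant, and no lower bound of the same form holds. The uniqueness in Theorem 1 does not extend to any larger $n$.

## V. Numerical Example

We revisit two instances of Chen et al. Both have baselines $(3,10)$ and $(6,3)$, price $\pi=1$, and ties assigned to period 1. Decimals are rounded.

(1) Let $\alpha=(0.1,0.5)$, their non-concave instance. At their profile $x=(3,-1)$, agent 2 pays $5.50$. It pays $4.52$ after moving to $-1.01$. Theorem 1 gives $m=0.051$ and $w=(0.925,0.5)$. In the NE, $x_1$ has a density on $[3,3.449]$. The shift $x_2$ equals $-1$ with probability $0.261$ and otherwise has a density on $[-1.449,-1]$.

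(2) Let $\alpha=(0.6,0.5)$, their concave instance. At their profile $x=(5/6,1)$, agent 1 pays $9.58$. It pays $4.62$ after moving to $1.01$. Here $m=0.918$ and $w=(2.667,1.936)$. In the NE, $x_1=5/6$ with probability $0.718$ and $x_2=0.436$ with probability $0.083$. The remaining masses are spread over $[1.564,2.582]$ and $[-0.582,0.436]$, respectively.

## VI. Discussion and Conclusion

The two-agent CP shaving game has a unique equilibrium, but that equilibrium may require randomization. Exact agreement with the centralized peak can then fail. For quadratic penalties, it is replaced by an additive guarantee that holds in every equilibrium and for any number of agents.

The analysis has limitations. It assumes two periods, complete information and unrestricted shifts. It covers arbitrarily stiff agents but not perfectly rigid load. The constant produced by the proof of Theorem 2 is large, and we have not optimized it. We also do not classify the non-pure equilibria for $n\ge3$.

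## References

- Al-Najjar, N. I. and Smorodinsky, R. (2000). Pivotal players and the characterization of influence. *J. Econ. Theory* 92, 318–342.
- Baldick, R. (2018). Incentive properties of coincident peak pricing. *J. Regul. Econ.* 54, 165–194.
- Baye, M. R., Kovenock, D. and de Vries, C. G. (1996). The all-pay auction with complete information. *Econ. Theory* 8, 291–305.
- Chen, L., Sethuraman, J. and Xu, B. (2025). Gaming on coincident peak shaving: Equilibrium and strategic behavior. arXiv:2501.02792.
- Chowdhury, S. M. (2017). The all-pay auction with nonmonotonic payoff. *South. Econ. J.* 84, 375–390.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.
- Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28, 173–176.
- Osborne, M. J. and Pitchik, C. (1986). Price competition in a capacity-constrained duopoly. *J. Econ. Theory* 38, 238–260.
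- Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica* 67, 1029–1056.
- Shah, V. and Marden, J. R. (2025). Playing with peaks: A game-theoretic comparison of electricity pricing mechanisms. arXiv:2511.10854.
- Siegel, R. (2014). Contests with productive effort. *Int. J. Game Theory* 43, 515–523.
- Zhang, Q., Zhao, S., Diao, L., Byers, C., Chen, Y., Cansever, D. and Xie, L. (2026). Modeling coincident peak pricing in electricity markets: Challenges and peak shaving effectiveness. arXiv:2605.16794.

## Appendix A: Proof of Proposition 1

*Overview of the proof.* We first describe best responses in a lemma that all the appendices use. We then prove existence and classify the pure equilibria.

Put $\phi_i(d)=\mathbb E\operatorname{sgn}(d+D_{-i})$. This function is nondecreasing, and the action $d$ has expected cost $k_i(d)+d\phi_i(d)$.

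**Lemma 1.** *Structure of an equilibrium.* Fix an NE with expected costs $v_i$. Each agent either plays $0$ almost surely or is *active*, meaning that $z_i=s_id_i>0$ almost surely for some sign $s_i$. For an active agent define
$$G_i(z)=\Pr(z+s_iD_{-i}>0)\quad(z\in\mathbb R),\qquad g_i(z)=\frac{v_i-k_i(s_iz)+z}{2z}\quad(z>0).$$

- (a) We have $G_i\ge g_i$ on $(0,\infty)$, and $G_i(z_i)=g_i(z_i)$ almost surely.
- (b) For some $w_i>0$, the function $g_i$ increases strictly from $-\infty$ on $(0,w_i]$ and then decreases strictly. The support of $z_i$ has a minimum $\underline z_i>0$ and lies in $[\underline z_i,w_i]$. On this interval, $0\le g_i\le1$.
- (c) If some agent is active, then $\Pr(D=0)=0$. If the NE is not pure, both signs occur among the active agents.

Conversely, consider any mixed profile with $\Pr(D=0)=0$. If $z_i>0$ almost surely and (a) holds for some number $v_i<k_i(0)$, then agent $i$ is playing a best response.

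*Proof.* An action $d\ne0$ costs $k_i(0)+d\psi(d)$, where
$$\psi(d)=\frac{k_i(d)-k_i(0)}d+\phi_i(d)$$
is strictly increasing on $\mathbb R\setminus\{0\}$. If $d\ne0$ is a best response, then $d\psi(d)\le0$. It follows that $d/2$ costs less than $k_i(0)$ and that every action of the opposite sign costs more than $k_i(0)$. So $v_i<k_i(0)$, and all best responses have the sign of $d$.

For $z>0$, the action $s_iz$ costs
$$v_i+2z\,[G_i(z)-g_i(z)]+z(1+s_i\theta)\Pr(z+s_iD_{-i}=0). \tag{4}$$
This is at least $v_i$, and the last term vanishes outside a countable set. Since $G_i$ is left-continuous, $G_i\ge g_i$ on all of $(0,\infty)$. Both added terms in (4) are thus nonnegative, and both vanish at a best response. This proves (a). Formula (4) and the monotonicity of $\psi$ also prove the converse.

Write $\tilde k(z)=k_i(s_iz)$. Then $2z^2g_i'(z)=\tilde k(z)-z\tilde k'(z)-v_i$, which is strictly decreasing. Moreover $g_i\to-\infty$ at both $0$ and $\infty$. This gives $w_i$. For $z>w_i$ we have $G_i(z)\ge G_i(w_i)\ge g_i(w_i)>g_i(z)$, so $z$ is not a best response. The rest of (b) follows from (a) and $0\le G_i\le1$.

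Suppose all active agents have sign $s$, and there is at least one. Then $sD$ is bounded below by a positive constant. Near almost every action it plays, each agent has expected cost $k_i(d)+sd$. Hence $d_i=e_i^s$, and the NE is pure with $D\ne0$. If both signs occur, some active agent has $1+s_i\theta\ge1$. The last term of (4) vanishes almost surely at its action, so $\Pr(D=0)=0$. This proves (c). ∎

*Proof of Proposition 1.* We use the following result [Reny, 1999, Proposition 5.1 and Corollary 5.2]. A game with compact metric action spaces and bounded Borel payoffs has a mixed NE if the sum of the payoffs is upper semicontinuous and the mixed extension is payoff secure. Payoff security means that, at every profile and for every $\varepsilon>0$, each agent has a strategy that loses at most $\varepsilon$ against all opposing profiles in some weak neighborhood.

Choose $M$ so that $k_i(d)-|d|>k_i(0)$ for all $i$ and all $|d|>M$. Such actions are strictly dominated by $0$, so it suffices to find an NE on $[-M,M]^n$. The total cost $\sum_ik_i(d_i)+|D|$ is continuous.

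Given a mixed profile, choose an action $d$ that costs agent $i$ no more than its current strategy. If $d=0$, its cost does not depend on the others. Otherwise choose $d'$ between $0$ and $d$ with $k_i(d')+d'\phi_i(d)\le k_i(d)+d\phi_i(d)+\varepsilon/2$ and $\Pr(d'+D_{-i}=0)=0$. Since $d'\phi_i(d')\le d'\phi_i(d)$, the action $d'$ loses at most $\varepsilon/2$. By the portmanteau theorem, its cost is weakly continuous at the given opposing profile. This proves payoff security, and hence existence.

By Lemma 1(c), a pure NE with $D=0$ has $d=0$. Against this profile agent $i$ minimizes $k_i(d)+|d|$, and $0$ is optimal exactly when the agent is capable. At a pure NE with $sD>0$, local optimality gives $d_i=e_i^s$. The three conditions "all agents are capable", $\sum_ie_i^+>0$ and $\sum_ie_i^-<0$ are mutually exclusive. So there is at most one pure NE.

For quadratic penalties and $b\ge0$, the third condition is impossible, and the second reads $\Delta=b-R>0$. At the profile $(e_i^+)_i$, agent $i$ moves the peak by choosing $d<e_i^+-\Delta$. On that range $k_i(d)-d$ is decreasing, and the cost of a tie lies between the two one-sided limits. So agent $i$ has no profitable deviation exactly when
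$$\frac{(r_i+\Delta)^2}{2r_i}-(b_i-r_i-\Delta)\ge b_i-\frac{r_i}2 .$$
This is equivalent to $(\Delta+2r_i)^2\ge4r_ib_i$, which holds automatically when $b_i\le r_i$. ∎

## Appendix B: Proof of Theorem 1

*Proof.* Take any non-pure NE. By Lemma 1, the agents are active with opposite signs, which fixes an orientation. Let $g_i$ and $w_i$ be as in that lemma. Put $w=\min\{w_1,w_2\}$ and $F_i(z)=\Pr(z_i\le z)$. Then $G_i(z)=\Pr(z_j<z)$ for $j\neq i$, and the agents have no common atom.

(1) *Agent $j$ can have an atom only at $w_j$.* Suppose it has one at $z<w_j$. The jump of $G_i$ gives $G_i>g_i$ on some interval $(z,z+\eta)$. So agent $i$ has no mass in $[z,z+\eta)$. On that interval $G_j$ is then constant and equal to $g_j(z)$. This contradicts $G_j\ge g_j$, because $g_j$ is strictly increasing near $z$.

(2) *The supports agree below $w$.* By step (1), both $F_i$ are continuous on $(0,w)$. If $z<w$ is in the support of $z_i$, then $F_j(z)=g_i(z)$, and
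$$F_j(z')\ge g_i(z')>F_j(z)\qquad(z<z'<w).$$
So agent $j$ has mass in every right neighborhood of $z$. The two supports therefore coincide in $(0,w)$. This common set is relatively closed, and each of its points is a limit of its points from the right. It is thus either empty or an interval $[m',w)$ with $m'>0$.

(3) *All remaining mass of $z_i$ is at $w_i$.* This is clear if $w_i=w$. If $w_i>w_j$, then agent $i$ has no atom at $w_j$, and $g_i<g_i(w_i)\le1=G_i$ on $(w_j,w_i)$.

Since the NE is not pure, the interval in step (2) is nonempty. On it $F_j=g_i$. Hence $g_i(m')=F_j(m')=0$, that is, $v_i=L_i(m')$. The laws are therefore given by (2) with $m'$ in place of $m$.

(4) *We have $m'=m$.* Since $g_i>0$ on $(m',w)$, we have $m'<\ell_i$. The inequality $g_i\le1$ says that $L_i(m')\le H_i(z)$ for all $z>0$. So $L_i(m')\le L_i(m_i)$. As $L_i$ is strictly decreasing below $\ell_i$, this gives $m'\ge m_i$ for both agents.

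Some agent $i$ has $g_i(w_i)=1$. Indeed, if one agent $j$ has no atom, then $g_i(w)=F_j(w-)=1$. If both have atoms, then $w_1\ne w_2$, and the agent with the larger $w_i$ has $g_i(w_i)=G_i(w_i)=1$. For this agent, $L_i(m')=H_i(w_i)\ge L_i(m_i)$, so $m'\le m_i$.

Thus a non-pure NE can exist only in a contested game, and it must equal (2).

(5) *A contested game has no pure NE.* Some $h_i$ is positive, so not both agents are capable. By Proposition 1, a pure NE would have $z_i=h_i>z_j=\ell_j$ for some labeling. Then $0\le m_i<\ell_j<h_i<\ell_i$, which gives $L_i(\ell_j)<L_i(m_i)=H_i(h_i)$. Agent $i$ gains by moving just below $\ell_j$.

Proposition 1 provides an NE and shows that at most one is pure, so both parts follow. The quadratic formulas follow by substituting $k_i(s_iz)=(z-a_i)^2/(2r_i)$. ∎

## Appendix C: Proof of Theorem 2

*Overview of the proof.* Lemma 2 describes near ties. Lemma 3 relates their effect on an agent to its variance. Lemma 4 bounds the sum of these effects. We then bound the variance and the mean of $D$ together.

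Throughout, $C$ denotes absolute constants that may change from line to line. Multiplying all $d_i,b_i,r_i$ by one positive number multiplies (1) by that number, so we assume $K=1$. Fix a non-pure NE and discard the inactive agents. Both signs occur, and $\Pr(D=0)=0$.

For quadratic penalties, the quantities in Lemma 1 satisfy $v_i=(b_i^2-w_i^2)/(2r_i)$ and
$$g_i(z)=\frac{2(s_ib_i+r_i)-z-w_i^2/z}{4r_i}=g_i(w_i)-\frac{(w_i-z)^2}{4r_iz}. \tag{5}$$
For $z>0$ and $z+t>0$, this gives
$$g_i(z+t)=g_i(z)+tg_i'(z)-\frac{w_i^2t^2}{4r_iz^2(z+t)}. \tag{6}$$
Put
$$\kappa_i=r_iw_i,\qquad\delta_i=w_i-\underline z_i,\qquad\delta=\max_i\delta_i>0,\qquad\Lambda_i=144\kappa_i^{-4}.$$
Since $g_i(w_i)\ge0$, we have $w_i\le|b_i|+r_i$. Hence $\kappa_i\le1$. Also $r_i\le1$.

On $[\underline z_i,w_i]$, formula (5) gives $(w_i-z)^2\le4r_iz$. Dividing by $w_iz$ gives $w_i/z\le2+4r_i^2/\kappa_i\le6/\kappa_i$. On this interval, therefore,
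$$\delta_i\le2\sqrt{\kappa_i},\qquad\frac1z\le\frac6{\kappa_i^2},\qquad|g_i''(z)|=\frac{(w_i/z)^3}{2\kappa_i}\le\Lambda_i. \tag{7}$$
At any $z$ in this interval with $G_i(z)=g_i(z)$,
$$\frac{(w_i-z)^2}4\le G_i(w_i)-G_i(z)=\Pr(z\le-s_iD_{-i}<w_i)\le\Pr(|D|\le\delta_i).$$
The last step uses $z_i\in[\underline z_i,w_i]$. Such points $z$ have infimum $\underline z_i$, so
$$\delta^2\le4\Pr(|D|\le\delta). \tag{8}$$

For $t>0$ and a sign $s$, let $A_t^s=\{0<sD<t\}$.

**Lemma 2.** *Near ties.* The number $f=\mathbb Eg_i'(z_i)$ is positive and is the same for all agents. Put $\rho_i=g_i'(z_i)/f$. For each $t>0$, almost surely,
$$\Pr(A_t^{-s_i}\mid z_i)\ge ft\rho_i-\Lambda_it^2,\qquad\Pr(A_t^{s_i}\mid z_i)\le ft\rho_i+\Lambda_it^2. \tag{9}$$
Moreover, the numbers $T_i=\mathbb E[z_i(1-\rho_i)]$ satisfy
$$\sum_is_iT_i=\mathbb ED. \tag{10}$$

*Proof.* Almost surely, for every real $t$,
$$G_i(z_i+t)-G_i(z_i)\ge tg_i'(z_i)-\Lambda_it^2 .$$
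For $t\ge-z_i/2$, this follows from Lemma 1(a), (6) and (7). For $t<-z_i/2$, the right side is at most $-1$, by (7) and $g_i'(z_i)\ge0$. Apply the inequality at $\pm t$ and use $\Pr(D=0)=0$. This gives (9) with $g_i'(z_i)$ in place of $f\rho_i$.

If $s_j=-s_i$, then $A_t^{-s_i}=A_t^{s_j}$. Taking expectations, dividing by $t$ and letting $t\downarrow0$ gives $\mathbb Eg_i'(z_i)\le\mathbb Eg_j'(z_j)$. Symmetry gives equality. Since both signs occur, all agents share one value $f$. It is positive because some $z_i$ lies below $w_i$ with positive probability. This proves (9), and shows that
$$|\Pr(A_t^s)-ft|\le\max\{\Lambda_i,\Lambda_j\}\,t^2\qquad\text{whenever }s_j=-s_i. \tag{11}$$

The variable $t^{-1}\Pr(A_t^+\mid z_i)-f\rho_i$ is bounded on one side by $O(t)$ and has mean $O(t)$. It therefore tends to zero in $L^1$. As the $d_i$ are bounded,
$$f\sum_i\mathbb E[d_i\rho_i]=\lim_{t\downarrow0}t^{-1}\mathbb E\big[D\mathbf 1_{A_t^+}\big]=0 .$$
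The limit is zero because the expression lies between $0$ and $\Pr(A_t^+)$. This is (10). ∎

Let $\Phi(u)=u^2/(1+|u|)$. This function is even, convex and increasing in $|u|$. It satisfies $\Phi(\lambda u)\le\lambda^2\Phi(u)$ for $\lambda\ge1$.

**Lemma 3.** *Individual variances.* For every agent,
$$\operatorname{Var}z_i\le\min\{2\delta_i,4f\}\,T_i,\qquad0\le T_i\le8\sqrt{\kappa_i}\;\mathbb E\Phi(\rho_i-1).$$

*Proof.* Choose $\hat z\in[\underline z_i,w_i)$ with $g_i'(\hat z)=f$, and put $\xi=z_i-\hat z$. Since $g_i'$ is decreasing and $\mathbb E\rho_i=1$, we have $T_i=\mathbb E[|\xi|\,|1-\rho_i|]$. Next,
$$f|1-\rho_i|=\frac{w_i^2(z_i+\hat z)|\xi|}{4r_iz_i^2\hat z^2}\ge\frac{w_i|\xi|}{4r_i\hat z^2}.$$
So $|\xi|\le\beta_i|1-\rho_i|$, where
$$\beta_i=\frac{4r_if\hat z^2}{w_i}=\frac{w_i^2-\hat z^2}{w_i}\le\min\{4f,2\delta_i\}.$$
Hence $\operatorname{Var}z_i\le\mathbb E\xi^2\le\beta_iT_i$. Because also $|\xi|\le\delta_i$,
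$$|\xi|\,|1-\rho_i|\le2\delta_i\min\{|1-\rho_i|^2,|1-\rho_i|\}\le4\delta_i\Phi(\rho_i-1).$$
Take expectations and use (7). ∎

The next lemma uses the inequality of Esseen [1968]. There is an absolute constant $C_0\ge1$ such that, for independent real variables $Y_i$ with independent copies $Y_i'$ and any $t>0$,
$$\sup_y\Pr\Big(y\le\sum_iY_i\le y+t\Big)\le C_0\Big(\sum_i\mathbb E\min\{(Y_i-Y_i')^2/t^2,1\}\Big)^{-1/2}. \tag{12}$$

**Lemma 4.** *Total effect of near ties.* Let $0<\kappa\le1$, and suppose that $I=\{i:\kappa_i\ge\kappa\}$ contains agents of both signs. Then, with $\log^+=\max\{\log,0\}$,
$$\sum_{i\in I}\mathbb E\Phi(\rho_i-1)\le C\Big(1+\log\frac1\kappa+\log^+\frac1f\Big).$$

*Proof.* (1) *Choice of scale.* Let $(z_i',\rho_i')$ be an independent copy of $(z_i,\rho_i)$, and put
$$u_i(\varepsilon)=\mathbb E\min\{(\rho_i-\rho_i')^2,\varepsilon^2\}.$$
If $\sum_Iu_i(1/2)\le1$, take $\varepsilon=1/2$. Otherwise, by continuity, take $\varepsilon\in(0,1/2)$ with $\sum_Iu_i(\varepsilon)=1$. Write $u_i=u_i(\varepsilon)$, and set
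$$\Lambda=144\kappa^{-4},\qquad t=\varepsilon f/\Lambda,\qquad\rho_i^s=\frac{\Pr(A_t^s\mid z_i)}{\Pr(A_t^s)}.$$
By (11),
$$(1-\varepsilon)ft\le\Pr(A_t^s)\le(1+\varepsilon)ft,\qquad\text{so}\qquad\Pr(A_t^s)\ge\frac{\varepsilon f^2}{2\Lambda}. \tag{13}$$

(2) *Comparison with likelihood ratios.* For $i\in I$, (9) and (13) give
$$\rho_i^{-s_i}\ge\frac{\rho_i-\varepsilon}{1+\varepsilon},\qquad\rho_i^{s_i}\le\frac{\rho_i+\varepsilon}{1-\varepsilon}.$$
So whenever $|\rho_i-1|\ge4\varepsilon$, some sign $s$ has $|\rho_i^s-1|\ge|\rho_i-1|/3$.

If $|\rho_i-\rho_i'|<8\varepsilon$, then $\Phi(\rho_i-\rho_i')\le64\min\{(\rho_i-\rho_i')^2,\varepsilon^2\}$. Otherwise one of $|\rho_i-1|$ and $|\rho_i'-1|$ is at least $|\rho_i-\rho_i'|/2\ge4\varepsilon$. With Jensen's inequality, these facts give
$$\begin{aligned}\mathbb E\Phi(\rho_i-1)\le\mathbb E\Phi(\rho_i-\rho_i')&\le64u_i+8\,\mathbb E\big[\Phi(\rho_i-1)\mathbf 1_{\{|\rho_i-1|\ge4\varepsilon\}}\big]\\&\le64u_i+72\sum_s\mathbb E\Phi(\rho_i^s-1).\end{aligned}$$
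For $y\ge0$, Taylor's theorem gives $y\log y-y+1\ge(y-1)^2/(2\max\{1,y\})\ge\Phi(y-1)/2$. Since $\mathbb E\rho_i^s=1$, we obtain
$$\sum_{i\in I}\mathbb E\Phi(\rho_i-1)\le64+144\sum_s\sum_{i\in I}\mathbb E[\rho_i^s\log\rho_i^s]. \tag{14}$$

(3) *Entropy bound.* Let $I'\subseteq I$, and let $Q$ be the law of $z_{I'}=(z_i)_{i\in I'}$ conditioned on $A_t^s$. The unconditioned law is a product measure. So the relative entropy of $Q$ with respect to it is at least the sum of the relative entropies of the marginals. It is also at most the logarithm of the essential supremum of the density. Hence
$$\sum_{i\in I'}\mathbb E[\rho_i^s\log\rho_i^s]\le\log\frac{\operatorname{ess\,sup}\Pr(A_t^s\mid z_{I'})}{\Pr(A_t^s)}. \tag{15}$$

If $\varepsilon=1/2$, take $I'=I$. By (13), the right side of (15) is at most $\log(4\Lambda/f^2)$.

Otherwise $\sum_Iu_i=1$, and each $u_i\le1/4$. Split $I$ into two sets $I'$ and $I''$, each with $\sum u_i\ge1/4$. By (7), $f|\rho_i-\rho_i'|\le\Lambda|z_i-z_i'|$, that is, $|z_i-z_i'|/t\ge|\rho_i-\rho_i'|/\varepsilon$. Condition on all actions outside $I''$ and apply (12) to $\sum_{I''}d_i$. This yields
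$$\Pr(A_t^s\mid z_{I'})\le C_0\Big(\sum_{i\in I''}u_i/\varepsilon^2\Big)^{-1/2}\le2C_0\varepsilon .$$
The factor $\varepsilon$ cancels the one in (13), so the right side of (15) is at most $\log(4C_0\Lambda/f^2)$. The same holds with $I'$ and $I''$ exchanged.

In both cases the right side of (14) is at most $64+576\log(4C_0\Lambda/f^2)$. ∎

*Proof of Theorem 2.* Put $\mu=\mathbb ED$ and $\sigma^2=\operatorname{Var}D$. Let $s$ be the sign of an agent with the largest $\kappa_i$. Group the agents of sign $-s$ into the classes $4^{-p-1}<\kappa_i\le4^{-p}$, for $p=0,1,2,\dots$. If class $p$ is nonempty, then $\{i:\kappa_i\ge4^{-p-1}\}$ contains both signs. Lemmas 3 and 4 therefore give
$$\sum_{i:\,s_i=-s}T_i\le C\sum_{p\ge0}2^{-p}\Big(1+p+\log^+\frac1f\Big)\le C\Big(1+\log^+\frac1f\Big).$$
By (10), the sum over the agents of sign $s$ exceeds this sum by at most $|\mu|$.

Let $\beta=\min\{2\delta,4f\}$. By (7), $\delta\le2$, so $\beta\le4$. Also $1/f\le4/\beta$. Independence and Lemma 3 give
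$$\sigma^2\le\beta\sum_iT_i\le C\beta\Big(1+\log\frac4\beta+|\mu|\Big)\le C\sqrt\delta\,(1+|\mu|). \tag{16}$$

It remains to bound $\mu$. Suppose $|\mu|\ge4$, so that $\delta\le|\mu|/2$. The variables $d_i-\mathbb Ed_i$ are independent and bounded by $\delta$ in absolute value. Combining (8), Bernstein's inequality and (16),
$$\frac{\delta^2}4\le\Pr(|D|\le\delta)\le\exp\Big(-\frac{\mu^2}{8\sigma^2+4\delta|\mu|/3}\Big)\le\exp\Big(-\frac{|\mu|}{C\sqrt\delta}\Big).$$
Thus $|\mu|\le C\sqrt\delta\log(4/\delta^2)$, which is bounded on $0<\delta\le2$. So $|\mu|\le C$ in all cases, and (16) gives $\mathbb ED^2=\mu^2+\sigma^2\le C$.

Undoing the normalization gives $\mathbb ED^2\le CK$. For a non-pure NE, (3) follows from $\mathbb EP=S+\mathbb E|D|$ and $S\le P_{\rm cen}$. A pure NE has $P=P_{\rm cen}$. ∎

## Appendix D: Proof of Proposition 2

*Proof.* (1) Take $r_i=r$ for all $i$, $b_1=-b_2=4r$, and $b_i=0$ for $i\ge3$. Then $K=5r^2$ and $P_{\rm cen}=S$. Let agents 1 and 2 play the NE of Theorem 1, in which $z_1$ and $z_2$ have the common distribution function
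$$F(z)=1-\frac{(3r-z)^2}{4rz},\qquad r\le z\le3r .$$
Let the other agents play $0$. For them $\phi_i(0)=0$ by symmetry, so $d\phi_i(d)\ge0$ and $0$ is optimal. With $u=(3r-z)/(2r)$ we have $u^2/3\le1-F\le u^2$. Therefore
$$\mathbb E|D|=2\int F(1-F)\,dz\ge\frac{4r}3\int_0^1u^2(1-u^2)\,du=\frac{8r}{45}\ge\frac{\sqrt K}{13}.$$

(2) Put $B=4(n-2)$ and let $\eta>0$ be small. Agent 2 has sign $-1$, and all other agents have sign $+1$. We define each $g_i$ by (5), which corresponds to $v_i=(b_i^2-w_i^2)/(2r_i)<k_i(0)$. Take
$$r_1=1,\quad b_1=9,\quad w_1=8,\qquad r_2=\eta^2,\quad b_2=-(\sqrt{B+4}+\eta)^2,\quad w_2=|b_2|-r_2 .$$
Then $g_1$ rises from $0$ at $4$ to its maximum $1$ at $8$. Likewise $g_2$ rises from $0$ at $B+4$ to its maximum $1$ at $w_2=B+4+2\eta\sqrt{B+4}$. Assume $w_2<B+8$.

Give $z_1$ the distribution function $g_2(z+B)$ on $[4,w_2-B]$. Give $z_2$ the distribution function $g_1(z-B)$ on $[B+4,w_2)$, with the remaining mass at $w_2$. Let $z_i=4$ for $i\ge3$. Since $z_1$ has no atom, $\Pr(D=0)=0$. Property (a) of Lemma 1 holds for agents 1 and 2 by construction.

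Put $q=\mathbb Eg_1(z_1)$ and $f=\mathbb Eg_1'(z_1)$. For $i\ge3$ take
$$r_i=1,\qquad b_i=3+8f+2q,\qquad w_i=4\sqrt{1+4f},$$
so that $g_i(4)=q$ and $g_i'(4)=f$. For $t>-4$, formula (6) and $z_1\ge4$ give
$$G_i(4+t)=\mathbb EG_1(z_1+t)\ge q+ft-t^2\,\mathbb E\frac{g_1'(z_1)+1/4}{z_1+t}\ge q+ft-t^2\,\frac{f+1/4}{4+t}=g_i(4+t),$$
with equality at $t=0$. By the converse in Lemma 1, the profile is an NE.

Now let $\eta\to0$. Then $q\to0$ and $f\to3/4$, so $b_i\to9$ for $i\ge3$. Hence $K\to10$ and $b-R\to4(n-1)\ge8$. The thresholds $2\sqrt{r_ib_i}-2r_i$ for $i\ne2$ tend to $4$. So for small $\eta$, Proposition 1 shows that the game also has a pure NE. In the non-pure NE, $|D|\le2\eta\sqrt{B+4}\to0$, while $P_{\rm cen}-S\to4(n-1)$. Any sufficiently small $\eta$ proves the claim. ∎
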